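\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jet}[1]{\left|#1\right|_{1}}

\title{Sharp orders of Radau IIA reduced gradients\\
for regular sliding motions with data of finite smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of reduced gradients in optimal control of hybrid systems
with sliding modes when the data are of class $C^r$, $r\ge2$. Trajectories are
assumed to have finitely many transversal transitions, whose sequence is stable
and whose equations are solved exactly in the discrete scheme. The procedure of
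Pytlak and Suski integrates the Filippov vector field with a correction along the
normal to the switching surface. We prove that with the $s$-stage Radau IIA
scheme its gradients have worst-case order exactly $\min\{2s-1,r-2\}$. The
barrier $r-2$ holds for every deterministic method which sees the dynamics only
through the Filippov field near prescribed points of the trajectory, even if the
surface is known completely. If the correction is directed along the jump of the
vector field, the order becomes exactly $\min\{2s-1,r-1\}$, and no deterministic
method based on point evaluations of the data has an order above $r-1$. For
$2\le r<3$ we construct a single problem with reduced cost $u^2/2$ on which the
normal correction produces arbitrarily many local minimizers along a sequence of
uniform meshes. On a surface of class $C^{1,1}$ it can give a gradient of the
wrong sign on all fine uniform meshes.
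\end{abstract}

\section{Introduction}

A gradient method for an optimal control problem with sliding modes needs an
integrator which follows the switching surface and can be differentiated. Pytlak
and Suski proposed such a procedure (\cite{ps1}, \cite{ps2}) as an
implementation of their algorithm (\cite{ps0}). They describe the sliding motion
by differential--algebraic equations (DAEs) of index two, in which a multiple of
the normal to the surface is added to the Filippov vector field. These equations
are integrated by the three-stage Radau IIA scheme, and the gradients are
obtained from discrete adjoint equations. The gradients are shown to have order
at least three for ordinary differential equations (ODEs, \cite{ps1}) and at
least two in the presence of sliding (\cite{ps2}). The number of derivatives
that the data must have is not specified there, and no lower bounds are given.

For smooth data more is known. The relation between Runge--Kutta schemes and
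their adjoints is well understood for ODEs, where discrete gradients inherit the
order of the scheme (\cite{hager}, \cite{sandu}, \cite{ss}). For Filippov
systems, time stepping without switch detection gives wrong gradients
(\cite{sa}), whereas the method of finite elements with switch detection
recovers the order of the underlying scheme and has convergent sensitivities
(\cite{fesd}). That method, like those of \cite{stewart} and \cite{gh}, keeps the
Filippov multipliers as algebraic unknowns instead of eliminating them. For data
of finite smoothness, optimal orders are known for the states of ODEs
(\cite{kac}), also in the presence of a singular hypersurface (\cite{kp}). We
know of no such results for gradients of sliding motions.

Our aim is to determine how far the estimates of \cite{ps1} and \cite{ps2} can be
improved, for every number of stages $s$ and every smoothness $r\ge2$. The answer
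depends on the direction in which the algebraic variable acts, although this
variable is zero along exact solutions. Along trajectories which are regular in
the sense of Section~\ref{s:problem}, the normal direction gives the worst-case
order $\min\{2s-1,r-2\}$, and the direction of the jump of the vector field gives
$\min\{2s-1,r-1\}$. The second formulation is not new, since it amounts to
keeping the multiplier as an unknown. What is new is that the two formulations
have different orders, that the loss in the first one cannot be repaired by
another integrator on a prescribed mesh, and that the second one attains the best
possible exponent when $r\le2s$. The lower bounds use the classical device of
bump functions hidden between evaluation points (\cite{kac}, \cite{tww}). For the
barrier $r-2$ we hide a rotation of the surface, which affects two systems with
the same sampled Filippov field in different ways.

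Section~\ref{s:sliding} describes the sliding motion and shows that its flow is
smoother than its vector field. Section~\ref{s:problem} states the problem and
the hypotheses. In Section~\ref{s:upper} we prove the error estimates, and in
Section~\ref{s:lower} the matching lower bounds. Section~\ref{s:fixed} shows the
effects of the lost derivative on problems which do not depend on the mesh.

\section{Sliding mode}\label{s:sliding}

Consider a system which obeys $x'=f^1(x,u)$ where $g(x)<0$ and $x'=f^2(x,u)$
where $g(x)>0$. If both fields point towards the surface $\Sigma=\{g=0\}$, the
state slides on $\Sigma$ according to $x'=f_F(x,u)$, where
\begin{equation}\label{fF}
v=f^2-f^1,\qquad \alpha=-\frac{g_xf^1}{g_xv},\qquad f_F=f^1+\alpha v .
\end{equation}
Sliding continues while $0<\alpha<1$. Formulas (\ref{fF}) define $f_F$ wherever
$g_xv\neq0$, and $g$ is a first integral of $f_F$.

To keep the numerical solution on $\Sigma$ one integrates the DAEs
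\begin{equation}\label{dae}
x'=f_F(x,u)+w(x,u)z,\qquad 0=g(x),
\end{equation}
where $g_xw\neq0$. Exact solutions have $z=0$ for every such $w$. We compare the
\emph{normal formulation} $w=g_x^T$, which is used in \cite{ps1} and \cite{ps2},
with the \emph{jump formulation} $w=v$. In the latter, $\alpha+z$ can be treated
as a single unknown, so that $g_x$ disappears from the equations.

For real $r\ge2$, a function is of class $C^r$ if it has $\lfloor r\rfloor$
continuous derivatives and, when $r$ is not an integer, the highest ones are
H\"older continuous with exponent $r-\lfloor r\rfloor$. If $f^1,f^2,g\in C^r$,
then in general $f_F$ is only of class $C^{r-1}$, and its linearization contains
$g_{xx}$. This term can be removed by a substitution of the kind used by Goh for
singular extremals (\cite{goh}) and by Ascher and Petzold for linear DAEs
(\cite{ap}). We write $f=f^1$ and omit the control.

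\begin{lemma}\label{l:flow}
Let $f,v,g\in C^2$ and $g_xv\ne0$, and let $\Psi_t$ be the flow of $f_F$. Then
the Jacobian $D\Psi_t(x)$ is locally Lipschitz in $(t,x)$. Near a given arc the
Lipschitz constant depends only on its duration, the $C^2$ norms of the data and
a lower bound for $|g_xv|$.
\end{lemma}

\begin{proof}
The function $\xi(t)=D\Psi_t(x)\xi_0$ satisfies
$\xi'=(f_x+\alpha v_x)\xi+(\alpha_x\xi)v$, with coefficients evaluated at
$\Psi_t(x)$. Put $\sigma(t)=\int_0^t\alpha_x\xi$ and $\zeta=\xi-\sigma v$. Since
$v'=v_x(f+\alpha v)$ along the arc and $g_x\xi$ is constant, we get
\[
\zeta'=(f_x+\alpha v_x)\zeta+\sigma\,(f_xv-v_xf),\qquad
\sigma=\frac{g_x(x)\xi_0-g_x\zeta}{g_xv},\qquad \zeta(0)=\xi_0 .
\]
This is a linear equation for $\zeta$ which contains only first derivatives of
the data. Its coefficients are therefore Lipschitz in $(t,x)$. By Gronwall's
lemma the same holds for $\zeta$, and then for $\sigma$ and $\xi$.
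\end{proof}

\section{Optimal control problem with sliding modes}\label{s:problem}

The initial state is fixed, and the control is piecewise constant on a fixed grid
in $[t_0,t_f]$. We identify the control with the vector $u$ of its values. The
cost and the terminal constraints are functionals of the form
\begin{equation}
J(u)=\phi(x^u(t_f)),
\end{equation}
and $\nabla J(u)$ is the \emph{reduced gradient}. We call $u$ and its trajectory
\emph{regular} if the following hypotheses hold.

\medskip\noindent
\textbf{(H1)} The trajectory consists of $M$ arcs $[\tau_{j-1},\tau_j]$. Each arc
lies in one control interval and follows one field $F_j\in\{f^1,f^2,f_F\}$. Each
junction $\tau_j$ is either a point of the control grid or a \emph{transition}
inside a control interval, determined by an equation $\eta_j=0$. A transition is
either an arrival at $\Sigma$, with $\eta_j=g$, or an exit from sliding to $f^1$
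or $f^2$, with $\eta_j=\alpha$ or $\eta_j=\alpha-1$ respectively. The sequence of
fields and junction types is the same for all controls near $u$.

\medskip\noindent
\textbf{(H2)} There are $L,\delta>0$ such that the $C^r$ norms of
$f^1,f^2,g,\phi$ are at most $L$ within distance $\delta$ of the trajectory,
$|g_xv|\ge\delta$ within distance $\delta$ of the sliding arcs, and
$|(\eta_j)_xF_j|\ge\delta$ within distance $\delta$ of each transition point.
Norms and distances refer to the variables $(x,u)$.

\medskip
By the implicit function theorem, $J$ is continuously differentiable near a
regular control. In the next section we append $u$ to the state, with $u'=0$ and
with zero components in $w$. This changes neither the exact nor the discrete
solutions, and the reduced gradient becomes a derivative with respect to the
initial state.

\section{Numerical calculation of reduced gradients}\label{s:upper}

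Let $a_{ij},b_i,c_i$ be the coefficients of the $s$-stage Radau IIA scheme, and
let $p=2s-1$. We use the following facts (\cite{hlr}; \cite{hw}, Sections IV.5,
IV.12 and VII.4). The matrix $(a_{ij})$ is invertible, $a_{sj}=b_j>0$,
$0<c_1<\dots<c_s=1$, and the quadrature $(b_i,c_i)$ has order $p$. The matrix
\begin{equation}\label{algstab}
m_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j
\end{equation}
is positive semidefinite. For smooth ODEs, and for smooth DAEs $x'=F(x,z)$,
$0=g(x)$ with $g_xF_z$ invertible and consistent initial values, the error in $x$
after one step is $O(h^{p+1})$.

On a sliding arc one step $x\mapsto\Phi_h(x)=X_s$ is defined by
\begin{equation}\label{stage}
X_i=x+h\sum_{j=1}^sa_{ij}\bigl(f_F(X_j)+w(X_j)Z_j\bigr),\qquad g(X_i)=g(x),
\qquad i=1,\dots,s .
\end{equation}
For $x\in\Sigma$ this is the Radau IIA discretization of (\ref{dae}). We call it
the \emph{normal scheme} or the \emph{jump scheme} according to the choice of
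$w$. We take the solution with $|X_i-x-hc_if_F(x)|\le h$ and $|Z_i|\le1$, which
is shown below to exist and to be unique for small $h$. On the other arcs
$\Phi_h$ is the usual step for ODEs.

We assume that the mesh contains the control grid and that the computation follows
the sequence of arcs in (H1). At a transition the length of the last step is
chosen so that the computed state satisfies $\eta_j=0$. All algebraic equations
are solved exactly. Let $J_h$ be the value of $\phi$ at the computed final state.
The \emph{discrete reduced gradient} $\nabla J_h$ is its derivative when the
transition times are defined by the equations $\eta_j=0$ and all other mesh
points are frozen. It is the quantity which discrete adjoint equations with jump
conditions evaluate (\cite{ps1}, Section 5; \cite{ps2}, Section 3), so we may
study it through the linearized forward equations.

Put $\kappa=r-1$ for the normal scheme, and $\kappa=r$ for the jump scheme and
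for ODEs. Let
\begin{equation}
q=\min\{p,\kappa\},\qquad \bar q=\min\{p,\kappa-1\}.
\end{equation}
Then $q\ge1$ and $\bar q\le q\le\bar q+1$. In this section constants depend only
on $s,r,L,\delta,M$, the length of the time interval and the dimensions. We begin
with the local error $e(x,h)=\Phi_h(x)-\Psi_h(x)$, where $\Psi$ is the flow of
the field of the current arc.

\begin{lemma}\label{l:local}
Assume (H2) with $r\ge2$. There are $h_0,C>0$ such that, for $x$ within distance
$\delta/2$ of an arc and $0<h\le h_0$, the step $\Phi_h(x)$ is well defined, is
of class $C^1$ in $(x,h)$, and satisfies
\begin{equation}\label{local}
|e|\le Ch^{q+1},\qquad |e_h|\le Ch^{q},\qquad |e_x|\le Ch^{\bar q+1}.
\end{equation}
\end{lemma}

\begin{proof}
We treat a sliding arc and indicate the change for ODEs in Step 3.

\emph{Step 1: scaling.} Fix a point $x_0$ and a step $h$. On a ball in the
variable $y$, of fixed and sufficiently large radius, define
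\[
\hat f(y)=f(x_0+hy),\qquad \hat v(y)=v(x_0+hy),\qquad
\hat g(y)=\bigl(g(x_0+hy)-g(x_0)\bigr)/h .
\]
Form $\hat\alpha$, $\hat f_F$ and $\hat w$ from these data. With $X_i=x_0+hY_i$,
a step of length $\theta h$ from $x_0+hy$ reads
\begin{equation}\label{scaled}
Y_i=y+\theta\sum_ja_{ij}\bigl(\hat f_F(Y_j)+\hat w(Y_j)Z_j\bigr),\qquad
\hat g(Y_i)=\hat g(y).
\end{equation}
We consider $(y,\theta)$ near $(0,1)$. These equations differ by $O(h)$, in the
$C^1$ norm, from those in which $\hat f_F$, $\hat w$ and $\hat g_y$ are frozen at
$y=0$. The frozen equations are affine in $(Y,Z)$ and have the solution
$Y_i=y+\theta c_if_F(x_0)$, $Z_i=0$. Their matrix has a bounded inverse, because
$(a_{ij})$ is invertible and $|g_xw|$ is bounded below. By the contraction
principle and the implicit function theorem, (\ref{scaled}) has for small $h$ a
unique solution within distance one of the frozen solution. It lies within
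distance $O(h)$ of it and has bounded continuous derivatives in $(y,\theta)$.

Let $W(t)$, $0\le t\le1$, solve $W'=\theta\hat f_F(W)$, $W(0)=y$, and put
\[
E(y,\theta)=Y_s-W(1)=e(x_0+hy,\theta h)/h .
\]
Then (\ref{local}) is equivalent to the following bounds at $(y,\theta)=(0,1)$:
\begin{equation}\label{goal}
|E|+|E_\theta|\le C(h^p+h^\kappa),\qquad |E_y|\le C(h^{p+1}+h^\kappa).
\end{equation}

\emph{Step 2: polynomial data.} Replace $f,v,g$ by their Taylor polynomials of
degree $\lfloor r\rfloor$ at $x_0$. A tilde marks the corresponding scaled
objects. For these data the local error is a smooth function of $x$, $h$ and the
coefficients of the polynomials, up to and including $h=0$. To see this,
substitute $X_i=x+hU_i$ in (\ref{stage}), write the constraints as
$\int_0^1g_x(x+thU_i)\,dt\;U_i=0$, and apply the implicit function theorem at
$h=0$. The local error is $O(h^{p+1})$ for each $x$ and each choice of
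coefficients, so it equals $h^{p+1}$ times a smooth function. The coefficients
range over a compact set on which $|g_xv|\ge\delta$ at $x_0$. Hence
\begin{equation}\label{poly}
|\tilde E|+|\tilde E_\theta|\le Ch^p,\qquad |\tilde E_y|\le Ch^{p+1}.
\end{equation}

\emph{Step 3: comparison.} Taylor's formula gives
\begin{equation}\label{taylor}
\|\hat f-\tilde f\|_{C^1}+\|\hat v-\tilde v\|_{C^1}\le Ch^r,\qquad
\|\hat g-\tilde g\|_{C^2}\le Ch^{r-1},\qquad
\|\tilde f_y\|_{C^1}+\|\tilde v_y\|_{C^1}\le Ch .
\end{equation}
Thus $\hat\alpha,\hat f_F,\hat w$ differ from
$\tilde\alpha,\tilde f_F,\tilde w$ by $O(h^{r-1})$ in $C^1$. The latter functions
and $\tilde g$ are bounded in $C^2$. For a function $H$ of $(y,\theta)$ let
$\jet{H}=|H|+|H_y|+|H_\theta|$, evaluated at $(0,1)$. This seminorm is
submultiplicative. Subtract the two versions of (\ref{scaled}), and then their
linearizations, and use the bounded inverse from Step 1. Do the same for the
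differential equations, using Gronwall's lemma. Only second derivatives of the
functions with a tilde are needed, and we obtain
\begin{equation}\label{compare}
\jet{Y_i-\tilde Y_i}+\jet{Z_i-\tilde Z_i}+\jet{W(t)-\tilde W(t)}\le Ch^{r-1}.
\end{equation}
Together with (\ref{poly}) this proves (\ref{goal}) for the normal scheme. For
ODEs there are no $g$ and $Z$, and the two fields differ by $O(h^r)$ in $C^1$. So
(\ref{compare}) holds with $h^r$, which proves (\ref{goal}) in that case.

\emph{Step 4: the jump scheme.} If $w=v$, then
\[
Y_s=y+\theta\sum_jb_j\bigl(\hat f(Y_j)+A_j\hat v(Y_j)\bigr),\qquad
W(1)=y+\theta\int_0^1\bigl(\hat f(W)+\hat\alpha(W)\hat v(W)\bigr)\,dt,
\]
where $A_j=\hat\alpha(Y_j)+Z_j$. Let $(V,A)$ stand for any of the pairs
$(Y_j,A_j)$ or $(W(t),\hat\alpha(W(t)))$. By (\ref{taylor}) and (\ref{compare}),
\[
\jet{\tilde A}\le C,\qquad \jet{A-\tilde A}\le Ch^{r-1},\qquad
\jet{\hat f(V)-\tilde f(\tilde V)}+\jet{\hat v(V)-\tilde v(\tilde V)}\le Ch^r .
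\]
The only contribution to $E-\tilde E$ which may exceed $O(h^r)$ therefore comes
from the terms $(A-\tilde A)\hat v(V)$. Let $P$ be the projection along
$v_0=v(x_0)$ onto the kernel of $g_x(x_0)$. Since $Pv_0=0$, we have
$\jet{P\hat v(V)}\le Ch$. It follows that $\jet{P(E-\tilde E)}\le Ch^r$, so $PE$
satisfies (\ref{goal}) with $\kappa=r$.

The remaining component is fixed by the constraint. From
$\hat g(Y_s)=\hat g(W(1))$ we get $\bar gE=0$, where
$\bar g=\int_0^1\hat g_y(W(1)+tE)\,dt$ satisfies $\jet{\bar g-g_x(x_0)}\le Ch$.
As $E-PE$ is a multiple of $v_0$,
\[
E=\Bigl(I-\frac{v_0\bar g}{\bar gv_0}\Bigr)PE .
\]
The matrix in this identity is bounded and its derivatives in $(y,\theta)$ are
$O(h)$. Hence $E$ satisfies (\ref{goal}) with $\kappa=r$ as well.
\end{proof}

From now on $h$ denotes the largest step of the mesh. No bound on the ratios of
the steps is required.

\begin{theorem}\label{t:upper}
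Let $r\ge2$ and let $u$ be regular. There are $h_0,\delta_0,C>0$ such that, if
$h\le h_0$ and the computed transition times are within $\delta_0$ of the exact
ones, then
\[
|\nabla J_h(u)-\nabla J(u)|\le
\begin{cases}
Ch^{\min\{2s-1,\,r-2\}}&\text{for the normal scheme,}\\
Ch^{\min\{2s-1,\,r-1\}}&\text{for the jump scheme, or if there is no sliding arc.}
\end{cases}
\]
The same bounds hold for the derivative of the final state with respect to the
initial state.
\end{theorem}

\begin{proof}
We use (\ref{local}) with the smallest $\kappa$ that occurs on the trajectory,
and proceed by induction over the arcs. Consider an arc with field $F$, exact
initial state $x_*$ and exact duration $T$. Denote its computed states and times
by $x(k)$ and $t(k)$, $k=0,\dots,K$. Let $h_k=t(k+1)-t(k)$ and $T_h=t(K)-t(0)$.

\emph{States and times.} Suppose that $x(0)$ and $t(0)$ have errors $O(h^q)$. If
$\delta_0$ is small, the exact arc can be prolonged to the duration $T_h$ without
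moving further than $\delta/4$ from its end. The field $F$ is Lipschitz, so
summation of the local errors gives
$x(k)=\Psi_{t(k)-t(0)}(x_*)+O(h^q)$. If the arc ends at a point of the control
grid, then $T_h-T=O(h^q)$ by the induction hypothesis. If it ends at a
transition, then $\eta(x(K))=0$, and so $\eta(\Psi_{T_h}(x_*))=O(h^q)$. The
function $t\mapsto\eta(\Psi_t(x_*))$ vanishes at $T$, and its derivative has
modulus at least $\delta$ between $T$ and $T_h$. Again $T_h-T=O(h^q)$. Thus
$x(K)$ and $t(K)$ have errors $O(h^q)$.

\emph{Derivatives along an arc.} Let $\xi_k$ and $\sigma_k$ be the derivatives of
$x(k)$ and $t(k)$ with respect to the initial state of the whole trajectory, in a
unit direction. Only $\sigma_0$ and $\sigma_K$ can be nonzero. The derivatives
exist at a transition, because $\eta_x\partial_h\Phi_h=\eta_xF+O(h^q)\neq0$. Put
$\zeta_k=\xi_k-F(x(k))\sigma_k$. Differentiating
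$x(k+1)=\Psi_{h_k}(x(k))+e(x(k),h_k)$ and using $D\Psi_tF=F\circ\Psi_t$, we find
\begin{align*}
\zeta_{k+1}&=D\Psi_{h_k}(x(k))\zeta_k+d_k,\\
d_k&=e_x\xi_k+e_h(\sigma_{k+1}-\sigma_k)
+\bigl(F(\Psi_{h_k}(x(k)))-F(x(k+1))\bigr)\sigma_{k+1}.
\end{align*}
By Lemma~\ref{l:local},
\[
|d_k|\le Ch_kh^{\bar q}|\zeta_k|+Ch^q\bigl(|\sigma_k|+|\sigma_{k+1}|\bigr).
\]
At a transition $\eta_x\xi_K=0$, that is,
$\sigma_K=-\eta_x\zeta_K/(\eta_xF)$. Hence $|\sigma_K|\le C|\zeta_K|$, and the
term with $\sigma_K$ can be absorbed because $q\ge1$. The discrete Gronwall lemma
and induction over the arcs show that all $\zeta_k$ and $\sigma_k$ are bounded.

By the chain rule and Lemma~\ref{l:flow} (or its standard counterpart for the
$C^2$ fields $f^1,f^2$),
\[
\bigl|D\Psi_{t(K)-t(k+1)}(x(k+1))\zeta_{k+1}-D\Psi_{t(K)-t(k)}(x(k))\zeta_k\bigr|
\le C\bigl(|e(x(k),h_k)|+|d_k|\bigr).
\]
Summing over $k$ and using Lemma~\ref{l:flow} once more gives
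\begin{equation}\label{arc}
\zeta_K=D\Psi_{T_h}(x(0))\zeta_0+O(h^{\bar q})
=D\Psi_T(x_*)\zeta_0+O(h^{\bar q}).
\end{equation}
The corresponding exact quantities satisfy the last relation without the error
term.

\emph{Derivatives at a junction.} At a point of the control grid $\zeta$ does not
change. At a transition to the field $F^+$ it is multiplied by the matrix
\[
I+\frac{(F^+-F)\eta_x}{\eta_xF}.
\]
This holds for both the exact and the discrete solution, with the matrix
evaluated at the respective transition point. At an arrival $\eta=g$, so the
matrix is a Lipschitz function of the point, and its two values differ by
$O(h^q)$. At an exit $F^+=F$ wherever $\eta=0$, so both values equal $I$.
Together with (\ref{arc}) this completes the induction. At the final time
$\zeta=\xi$, and $\phi_x$ is Lipschitz, which proves the theorem.
\end{proof}

\section{Lower bounds for the errors of reduced gradients}\label{s:lower}

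Our examples belong to one family. The state is $x\in\R^4$, the time interval is
$[-1,1]$, and the control is a single constant $u\in[-1,1]$. Fix a smooth
function $\chi\ge0$ with support in $(-1,-1/2)$ and integral one. For
$\lambda,\mu\in\{0,1\}$ and a function $G$ of two variables, let
\begin{equation}\label{family}
\begin{gathered}
f^0=\bigl(1,\ \chi(x_1)u+\mu x_3,\ 0,\ \chi(x_1)u\bigr)^T,\qquad
f^{1}=f^0+(0,\lambda,1,0)^T,\qquad f^{2}=f^0-(0,\lambda,1,0)^T,\\
g=x_3-G(x_1,x_2),\qquad x(-1)=(-1,0,0,0)^T,\qquad
\phi=x_2-x_4+\tfrac12x_4^2 .
\end{gathered}
\end{equation}
The fields and the cost are smooth, so all roughness lies in the surface. Each
trajectory considered below is a single sliding arc, with $x_1=t$ and $x_4(1)=u$.
If $\mu=0$, then $(x_2-\lambda x_3)'=\chi u$, so
\begin{equation}\label{invariant}
x_2(1)-\lambda x_3(1)=u .
\end{equation}

Let $\gamma$ be a nondecreasing Lipschitz function which vanishes on
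$(-\infty,0]$, is constant on a neighborhood of $[1,\infty)$, and satisfies
$\gamma(1)\le1/2$. Take
\begin{equation}\label{stair}
\mu=0,\qquad G(x_1,x_2)=\int_{x_1}^{x_1+x_2}\gamma(t)\,dt .
\end{equation}
Then $g_xv\le-1$ everywhere. For $u=0$ the trajectory is the line $(t,0,0,0)$,
along which $\alpha=1/2$. Hence the trajectories for small $u$ slide too. They
satisfy $x_3(1)=\gamma(1)x_2(1)$, and (\ref{invariant}) gives
\begin{equation}\label{stairgrad}
J'(0)=\frac{\lambda\gamma(1)}{1-\lambda\gamma(1)} .
\end{equation}
If $\gamma$ is constant near $t$, then near the point $(t,0,0,0)$ we have
\begin{equation}\label{flat}
g=x_3-\gamma(t)x_2,\qquad g_xf^0=-\gamma(t)\chi(x_1)u=0,\qquad f_F=f^0 .
\end{equation}
So near such a point the Filippov field carries no information about $\lambda$.

We shall also use the following function. Fix a smooth $\psi\ge0$ with support in
$(0,1)$ and integral one. Given $n$ real numbers, divide $[0,1]$ into $2n$
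intervals of length $\ell=1/(2n)$. Choose $n$ intervals whose interiors contain
none of these numbers, denote their left ends by $y_1,\dots,y_n$, and put
\begin{equation}\label{bumps}
S(t)=\sum_{k=1}^n\psi\Bigl(\frac{t-y_k}{\ell}\Bigr).
\end{equation}
Then $S$ vanishes near the given numbers, $\int S=1/2$, and
$|S^{(k)}|\le C_k\ell^{-k}$. Bounds for H\"older norms follow from these by
interpolation.

\begin{theorem}\label{t:barrier}
Let $r\ge2$, and let $t_1,\dots,t_n\in[-1,1]$ be arbitrary. There are two
problems (\ref{family}) with $C^\infty$ data such that:
\begin{enumerate}
\item[(i)] they have the same $g$ and the same trajectory $x(t)$ for $u=0$, and
this control is regular with $L$ and $\delta$ depending only on $r$;
\item[(ii)] their Filippov fields coincide near every point $(x(t_i),0)$;
\item[(iii)] their reduced gradients at $u=0$ differ by at least
$\frac12(2n)^{2-r}$.
\end{enumerate}
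Consequently, every deterministic method which uses the dynamics only through $g$
and through $f_F$ in arbitrarily small neighborhoods of these $n$ points has an
error of at least $\frac14(2n)^{2-r}$ on one of the two problems.
\end{theorem}

\begin{proof}
Form (\ref{bumps}) from $t_1,\dots,t_n$, put $\gamma(t)=\ell^{r-2}\int_0^tS$, and
take (\ref{stair}) with $\lambda=0$ and with $\lambda=1$. The $C^{r-1}$ norm of
$\gamma$ is bounded in terms of $r$, and hence so is the $C^r$ norm of $G$ on
$[-2,2]^2$. This gives (i). Property (ii) follows from (\ref{flat}). Since
$\gamma(1)=\ell^{r-2}/2$, property (iii) follows from (\ref{stairgrad}).
\end{proof}

The theorem applies to the normal scheme on any sufficiently fine mesh with $K$
steps. For $u=0$ its stage values are the $sK$ points $x(t(k)+c_ih_k)$, with
$Z_i=0$, and its equations involve only $f_F$ and $g$. It applies in the same way
to other Runge--Kutta schemes on prescribed meshes, with or without projection
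along the normal, and to discretizations of the continuous adjoint equations of
the normal formulation on such meshes. The jump scheme escapes it because it
uses $v$. The next bound holds even if $f^1$ and $f^2$ are known completely.

\begin{theorem}\label{t:all}
Let $r\ge2$. Consider a deterministic method which knows $f^1,f^2,\phi$ and
evaluates $g$, with any of its derivatives, at no more than $n$ points. The
points may be chosen adaptively anywhere in the state space. There is a problem
(\ref{family}) with $C^\infty$ data, for which $u=0$ is regular with $L$ and
$\delta$ depending only on $r$, such that the method computes $J'(0)$ with an
error of at least $\frac14(2n)^{1-r}$.
\end{theorem}

\begin{proof}
Let $\lambda=0$ and $\mu=1$. Then $g_xv=-2$, and a sliding motion satisfies
\begin{equation}\label{reduced}
x_2'=\chi(t)u+G(t,x_2).
\end{equation}
Run the method with $G=0$, for which $J'(0)=0$. Form (\ref{bumps}) from the first
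coordinates of the points that it uses, and put $G=\ell^rS(x_1)\sin(x_2/\ell)$.
This function has $C^r$ norm bounded in terms of $r$ and vanishes near all those
points, so the method returns the same answer. For $u=0$ the trajectory is still
$(t,0,0,0)$, with $\alpha=1/2$. Linearization of (\ref{reduced}) gives
\[
J'(0)=\exp\Bigl(\int_0^1\ell^{r-1}S(t)\,dt\Bigr)-1\ge\tfrac12\ell^{r-1}.
\]
The answer is therefore wrong by at least $\ell^{r-1}/4$ for one of the two
surfaces.
\end{proof}

By the \emph{worst-case order} of a scheme we mean the largest exponent for which
an estimate as in Theorem~\ref{t:upper} holds, with constants depending only on
the quantities listed before Lemma~\ref{l:local}.

\begin{corollary}\label{c:orders}
For $s\ge1$, $r\ge2$ and regular controls, the worst-case order of the discrete
reduced gradient is $\min\{2s-1,r-2\}$ for the normal scheme. It is
$\min\{2s-1,r-1\}$ for the jump scheme and for ODEs.
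\end{corollary}

\begin{proof}
These orders are attained by Theorem~\ref{t:upper}. For the converse take uniform
meshes. Theorem~\ref{t:barrier} excludes exponents above $r-2$ for the normal
scheme. The construction in Theorem~\ref{t:all}, applied to the $sK$ stage
points, excludes exponents above $r-1$ for the jump scheme. It does the same for
ODEs if (\ref{reduced}) is taken as the system equation. Finally, consider
$x'=ux$, $x(0)=1$, $J=x(1)$, which can also be realized as a motion sliding on a
plane. The stability function of the scheme is the $(s-1,s)$ Pad\'e approximation
of the exponential. Hence $J_h(u)=e^u(1+cu^{p+1}h^p+O(h^{p+1}))$ with $c\ne0$,
locally uniformly for complex $u$. Differentiation at $u=1$ excludes exponents
above $p$.
\end{proof}

For the Radau IIA scheme with $s=3$ we obtain the following orders.
\begin{center}
\begin{tabular}{l|cccccc}
smoothness $r$&2&3&4&5&6&$\ge7$\\\hline
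normal scheme&0&1&2&3&4&5\\
jump scheme, ODEs&1&2&3&4&5&5
\end{tabular}
\end{center}
In particular, the order three of \cite{ps1} and the order two of \cite{ps2} each
hold on the class $C^r$ exactly when $r\ge4$.

\section{Examples with a fixed switching surface}\label{s:fixed}

The surfaces in Theorem~\ref{t:barrier} depend on the mesh, and the error is
exhibited at one control. We now show that the exponent $r-2$ cannot be raised
for individual problems either, even if the error is averaged over the controls.
For $r<3$ the error is large enough to create local minimizers. We write
\[
Q=\sum_kh_k\sum_ib_i\chi(t(k)+c_ih_k)=1+O(h^p)
\]
for the quadrature of $\chi$ on the mesh.

\begin{theorem}\label{t:fixed}
Let $2\le r<2s+1$, and let $\omega(h)>0$ tend to zero as $h\to0$, however slowly.
There is a problem (\ref{family}) with $G\in C^r$ for which every $u\in[-1,1]$ is
regular, $J(u)=u^2/2$, and the following statements hold on a sequence of uniform
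meshes with $h\to0$.
\begin{enumerate}
\item[(i)] The normal scheme satisfies
$\int_{-1}^1|J_h'(u)-J'(u)|\,du\ge\omega(h)h^{r-2}$.
\item[(ii)] If $r<3$, the cost $J_h$ of the normal scheme has at least
$\omega(h)h^{r-3}$ local minimizers in $(-1,1)$.
\item[(iii)] The jump scheme gives $J_h(u)=Q^2u^2/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} By Dirichlet's approximation theorem there is a positive
multiple $\nu$ of $2\pi$ such that $\cos(\nu c_i)>0$ for all $i$. Then
$B=\sum_ib_i\exp(\mathrm{i}\nu c_i)\ne0$. Take $\lambda=1$, $\mu=0$ and
\[
G=\sum_{j\ge1}G_j,\qquad
G_j=h_j^r\,\rho_j(x_1)\sin\frac{\nu(x_1+x_2)}{h_j}.
\]
Starting from $\ell_1=1/2$, we choose $\rho_j$, $h_j$ and $\ell_{j+1}$ in this
order. The function $\rho_j\ge0$ is smooth, not identically zero, and supported
in $(\ell_j/2,\ell_j)$. For all $h_j\le1$ we have
$\|G_j\|_{C^r}\le C\|\rho_j\|_{C^{\lceil r\rceil}}$, with $C$ independent of
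$h_j$. We can therefore take $\rho_j$ so small that, whatever $h_j$ will be,
\begin{equation}\label{small}
\|G_j\|_{C^r}\le2^{-j-2},\qquad \nu^2I_j\le|B|/8,\qquad
\text{where } I_j=\int\rho_j .
\end{equation}
The numbers $h_j\le\ell_j/4$ and $\ell_{j+1}<c_1h_j$ are powers of $1/2$. How
small $h_j$ must be is determined below.

The series converges in $C^r$, and $|\partial_1G|,|\partial_2G|\le1/4$. We have
$f_F=f^0+\beta\,(0,1,1,0)^T$ with
$\beta=1-2\alpha=\partial_1G/(1-\partial_2G)$. Thus $|\beta|\le1/3$, and every
control gives one sliding arc and is regular. Since $G$ vanishes for
$x_1\ge1/2$, we have $x_3(1)=0$, and (\ref{invariant}) gives $J(u)=u^2/2$. In the
jump scheme $x_1$ is exact, and both $x_2-x_3$ and $x_4$ are quadratures of
$\chi u$. This proves (iii).

The normal scheme discretizes the equations
\begin{equation}\label{normalsys}
\begin{gathered}
x_1'=1-z\,\partial_1G,\qquad x_2'=\chi u+\beta-z\,\partial_2G,\qquad
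x_3'=\beta+z,\\
x_4'=\chi u,\qquad x_3=G(x_1,x_2).
\end{gathered}
\end{equation}
Fix $j$ and put $h=h_j$, $\varepsilon=h^{r-1}\le h$ and $\bar u=Qu$. The points
$0$, $\ell_j/2$ and $\ell_j$ belong to the mesh. The symbols $O$ and $o$ refer to
$h\to0$. They may depend on $\rho_j$ and on the earlier terms of the series, but
they are uniform in $u$ and in the later terms.

\emph{The interval $[-1,\ell_j/2]$.} The later terms are supported in
$0<x_1<c_1h$, and this interval contains no stage time. So $G$ and its gradient
vanish whenever $x_1$ is a stage time in $[-1,\ell_j/2]$. The stage equations are
solved with $Z_i=0$, and the computed state at $\ell_j/2$ is
$(\ell_j/2,\bar u,0,\bar u)$.

\emph{The interval $[\ell_j/2,\ell_j]$.} In the strip $\ell_j/4<x_1<2\ell_j$ we
have
\[
G=G_j=O(h\varepsilon),\qquad \nabla G=O(\varepsilon),\qquad
\beta=\nu\varepsilon\rho_j(x_1)\cos\frac{\nu(x_1+x_2)}h+O(h\varepsilon).
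\]
The stage equations for $x_3$, the constraint and the invertibility of $(a_{ij})$
give $Z_i=O(\varepsilon)$. The equations for $x_1$ then show that its stage values
differ from the stage times $t(k)+c_ih$ by $O(\varepsilon^2)$. In particular, by
induction over the steps, the stage points stay in the strip. At these points the
right-hand side of the equation for $x_2$ equals
\begin{equation}\label{rhs}
\nu\varepsilon\rho_j(t(k)+c_ih)\cos\frac{\nu(x_1+x_2)}h+O(h\varepsilon).
\end{equation}
Since $b_i>0$, all stage values satisfy
$|x_2-\bar u|\le\varepsilon(\nu I_j+o(1))$. Now $\nu t(k)/h$ is a multiple of
$2\pi$ and $\varepsilon\le h$. So, modulo $2\pi$, the argument of the cosine in
(\ref{rhs}) differs from $\nu c_i+\nu\bar u/h$ by at most $\nu^2I_j+o(1)$. We sum
(\ref{rhs}) with the weights $hb_i$ and use (\ref{small}). For small $h$ the
computed state at $\ell_j$ has $x_1=\ell_j+O(\varepsilon^2)$, $x_3=0$,
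$x_4=\bar u$ and
\[
x_2=\bar u+D\varepsilon\Bigl[\cos\Bigl(\frac{\nu\bar u}h+\arg B\Bigr)+R(u)\Bigr],
\qquad D=\nu I_j|B|,\qquad |R(u)|\le\tfrac14 .
\]

\emph{The interval $[\ell_j,1]$.} Here the scheme sees only
$G_1+\dots+G_{j-1}$, which is smooth and independent of $h$. The exact flow
conserves $x_2-x_3$, and $x_3$ vanishes at both ends, so it returns the initial
value of $x_2$. Let $e^*$ be the error of the scheme in this component, as a
function of the values $(x_1,x_2)$ at time $\ell_j$. By Theorem~\ref{t:upper},
applied with large $r$, the gradient of $e^*$ is $O(h^p)$. The scheme leaves
$x_4$ unchanged. Therefore
\begin{equation}\label{ripple}
J_h(u)-J(u)=D\varepsilon\Bigl[\cos\Bigl(\frac{\nu Qu}h+\arg B\Bigr)+R(u)\Bigr]
+e^*+\tfrac12(Q^2-1)u^2 .
\end{equation}

\emph{Conclusion.} For integers $l$ define $u_l$ by $\nu Qu_l/h+\arg B=l\pi$.
Neighboring points are $\pi h/(\nu Q)$ apart, and their computed states at
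$\ell_j$ differ by $O(h)$. Between them the last two terms of (\ref{ripple})
change by $O(h^{p+1})$, which is $o(\varepsilon)$ because $r<p+2$. For small $h$
and all neighboring points in $[-1,1]$ we get
\begin{equation}\label{alternate}
(-1)^l\bigl[(J_h-J)(u_l)-(J_h-J)(u_{l\pm1})\bigr]\ge D\varepsilon .
\end{equation}
There are at least $\nu/(\pi h)$ such pairs, so the integral in (i) is at least
$(D\nu/\pi)h^{r-2}$.

Now let $r<3$ and $c=\min\{1,D\nu/(4\pi)\}$. Between neighboring points in
$|u|\le ch^{r-2}$ the function $J$ changes by at most $D\varepsilon/2$. If $l$ is
odd and $u_{l\pm1}$ lie in this range, (\ref{alternate}) gives
$J_h(u_l)<J_h(u_{l\pm1})$. So $J_h$ has a local minimizer in
$(u_{l-1},u_{l+1})$. These intervals are disjoint, and for small $h$ their number
is at least $c\nu h^{r-3}/(2\pi)$.

The constants $D$ and $c$ are fixed before $h_j$ is chosen. We take $h_j$ so
small that all the estimates above hold and
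$\omega(h_j)\le\min\{D\nu/\pi,\,c\nu/(2\pi)\}$. This proves (i) and (ii).
\end{proof}

Our last example has $g\in C^{1,1}$, that is, $g_x$ is Lipschitz. The surface is
smooth near every point which the procedure visits for $u=0$, so the discrete
adjoint equations are well defined there.

\begin{proposition}\label{p:sign}
Let $s\ge1$, and fix any sequence of meshes with $h\to0$, for instance all
uniform meshes. There is a problem (\ref{family}) with $G\in C^{1,1}$ such that
$J'(0)=1$, while the normal scheme gives $J_h'(0)\le-1/10$ on all sufficiently
fine meshes of the sequence.
\end{proposition}

\begin{proof}
The stage times of all the meshes form a countable set. Choose an open set
$\mathcal O$ which contains it and $(-\infty,0]\cup[1,\infty)$, and which meets
$[0,1]$ in a set of measure less than $1/2$. Take (\ref{stair}) with $\lambda=1$
and
\[
\gamma(t)=\frac{\operatorname{meas}((-\infty,t]\setminus\mathcal O)}
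{2\operatorname{meas}(\R\setminus\mathcal O)} .
\]
Then $\gamma$ is Lipschitz and $\gamma(1)=1/2$, so $J'(0)=1$ by
(\ref{stairgrad}). The function $\gamma$ is constant near every stage time, so
(\ref{flat}) holds near every stage point for $u=0$.

Let $\xi\in\R^2$ be the derivative of the computed $(x_2,x_3)$ with respect to
$u$ at $u=0$. Write $\chi_i,\gamma_i$ for the values of $\chi,\gamma$ at the
stage times of a step. The linearized step $\xi\mapsto\xi^+=\Xi_s$ is
\[
\Xi_i=\xi+h_k\sum_ja_{ij}V_j,\qquad V_j=(\chi_j,0)+z_j(-\gamma_j,1),\qquad
(-\gamma_i,1)\cdot\Xi_i=0 .
\]
It is uniquely solvable for small $h$, because $\gamma_i-\gamma_j=O(h)$ and hence
the matrix $(a_{ij}(1+\gamma_i\gamma_j))$ is invertible. At a mesh point in
$[-1/2,0]$ we have $\xi=(Q,0)$. In all later steps $\chi_i=0$, so
$V_i\cdot\Xi_i=0$. With the matrix (\ref{algstab}),
\[
|\xi^+|^2=|\xi|^2+2h_k\sum_ib_i\,V_i\cdot\Xi_i
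-h_k^2\sum_{i,j}m_{ij}\,V_i\cdot V_j\le|\xi|^2 .
\]
At the final time $\xi$ is parallel to $(1,1/2)$, so its first component is at
most $2Q/\sqrt5$. The derivative of the computed $x_4$ is $Q$. Hence
$J_h'(0)\le-(1-2/\sqrt5)Q$, which is below $-1/10$ when $Q$ is close to one.
\end{proof}

\section{Conclusions}

For regular controls and $C^r$ data with $r\ge2$, we have determined the
worst-case order of the reduced gradients in the procedure of \cite{ps1} and
\cite{ps2}. With three stages and sliding arcs it reaches five exactly when
$r\ge7$, and with any number of stages it never exceeds $r-2$. One of the two
lost derivatives is lost by every deterministic method based on point evaluations
of the data. The other is lost because the Filippov field and the normal do not
reveal the direction in which the system reacts to a bend of the surface. It is
recovered by replacing $g_x^Tz$ with $(f^2-f^1)z$ in the DAEs.

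Our estimates assume a fixed lower bound for $|g_x(f^2-f^1)|$, so they do not
compare the two formulations when the jump is almost tangent to the surface. The
barrier $r-2$ concerns evaluations near prescribed points of the trajectory. We
make no such claim for methods which sample the Filippov field adaptively or away
from the trajectory.

\end{document}
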